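\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\QQall}{\overline{\mathcal{Q}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bpi}{\boldsymbol{\pi}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{On the Identifiability Threshold for Latent Class Models\\ in Multiple-Systems Estimation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multiple-systems estimation with $K$ sources, a theorem of Aleshin-Guendel says that the family of latent class models with $J$ classes is identifiable exactly when $2J\leq K$. We prove each direction in a few lines, without linear algebra, induction or calculus. Sufficiency follows from one product that has mean zero under both of two competing models. Necessity follows because the parity of $2J$ coin tosses cannot be learned from fewer than $2J$ of the coins. The proof also removes the assumption that the classes have distinct sampling probabilities.
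\end{abstract}

\section{Introduction}
Multiple-systems estimation, or capture-recapture, infers the size of a population from the overlap among $K$ incomplete lists of its members. Latent class models allow some individuals to be easier to find than others by dividing the population into $J$ unobserved groups, and they are widely used for human populations \citep{MV16}. Such a model is informative about the population size to the extent that the people who were seen determine the probability of going unseen. Under heterogeneity this can fail \citep{Link03}.

\citet[Theorem 2]{AG20} showed that the $J$-class family is identifiable in this sense if and only if $2J\leq K$, assuming that no two classes share a sampling probability for any source. That proof, which reappears in \citet[Theorem A.2]{ASW24}, is the only one we know of. It first converts cell probabilities into mixed moments. For sufficiency it follows work on binomial mixtures \citep{HMZ06,Pezzott19}: it matches the classes common to two models, proves by induction that a matrix of monomials has full rank, and then treats three cases. For necessity it adapts an example of \citet{TMM18}, and checks the moments by differentiating a generating function in two ways. For the related problem with no missing cell, \citet{TMM18} identify the parameters by induction on the number of classes, and \citet{GS22} give a general rank criterion using induction and Hall's theorem.

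In this paper we prove the theorem directly from the definition. The main observation is that the missing cell can be identified without identifying the classes. We spend one source on each of the $2J$ classes of two competing models, and so cancel all of the classes at once. The moment conversion, the matching, the rank argument and the cases all disappear, and with them the distinctness assumption. For the converse we generate the known counterexample by tossing coins, after which there is no identity left to verify.

Both halves use older ideas. Cancelling a class by subtracting its response probability is a device of \citet{Xu17}, and \citet{TMM18} use it when they substitute into their characteristic polynomial. The counterexample is that of \citet{AG20} and \citet{TMM18}. The independence of a parity from any proper subset of the bits is folklore, used for instance by \citet{NS95}. Our contribution is the proof assembled from these ideas.

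\section{Preliminaries}
\subsection{Model Description}
Fix $K\geq2$ sources. An individual's inclusion pattern is $\bx=(x_1,\ldots,x_K)\in H=\{0,1\}^K$, where $x_k=1$ if source $k$ samples that individual. Only patterns in $H^*=H\setminus\{\bzero\}$ can be observed. In the $M_{th}$ model \citep{Otis78}, each individual draws sampling probabilities $\lambda=(\lambda_1,\ldots,\lambda_K)$ from a mixing distribution $Q$ on $(0,1]^K$. Given $\lambda$, the $x_k$ are independent, with $x_k\sim\textsc{Bernoulli}(\lambda_k)$. We write $E_Q$ for expectation under this model.

\subsection{Identifiability in $M_{th}$ Models}
Let $\pi_{Q,\bh}$ be the probability that $\bx=\bh$, and write $\pi_{Q,0}$ for the missing cell $\bh=\bzero$. Sampling probabilities are positive, so $\pi_{Q,0}<1$. The pattern of an observed individual has distribution
\[
\tilde{\bpi}_Q=(\tilde\pi_{Q,\bh})_{\bh\in H^*},\qquad \tilde\pi_{Q,\bh}=\pi_{Q,\bh}/(1-\pi_{Q,0}).
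\]
We use the same notion of identifiability as \citet{AG20}, which goes back to \citet{Link03}.
\begin{definition}
\label{def:ident}
A family of mixing distributions is identifiable if any two of its members $Q,R$ with $\tilde{\bpi}_Q=\tilde{\bpi}_R$ also have $\pi_{Q,0}=\pi_{R,0}$.
\end{definition}

\subsection{Latent Class Models}
A latent class model with $J\geq1$ classes has mixing distribution
\[
Q=\sum_{j=1}^J\nu_{Q,j}\,\delta_{(\lambda_{Q,j,1},\ldots,\lambda_{Q,j,K})},\qquad \nu_{Q,j}\geq0,\quad\sum_{j=1}^J\nu_{Q,j}=1,\quad\lambda_{Q,j,k}\in(0,1].
\]
Thus, within class $j$, the $x_k$ are independent with means $\lambda_{Q,j,k}$. Let $\QQall_J$ be the family of all such $Q$. Let $\QQ_J$ be the subfamily in which $\lambda_{Q,j,k}\neq\lambda_{Q,j',k}$ for all $k$ and all $j\neq j'$. The theorem of \citet{AG20} concerns $\QQ_J$.

\section{Verifying Identifiability via Mean-Zero Functions}
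To check Definition \ref{def:ident} for a pair of models, one linear equation that involves the missing cell and holds under both is enough.

\begin{lemma}
\label{lem:zero}
Suppose $\tilde{\bpi}_Q=\tilde{\bpi}_R$. If some $f\colon H\to\R$ has $f(\bzero)\neq0$ and $E_Qf(\bx)=E_Rf(\bx)=0$, then $\pi_{Q,0}=\pi_{R,0}$.
\end{lemma}
\begin{proof}
Dividing $E_Qf(\bx)=0$ by $1-\pi_{Q,0}$ gives
\[
f(\bzero)\,\frac{\pi_{Q,0}}{1-\pi_{Q,0}}=-\sum_{\bh\in H^*}f(\bh)\,\tilde\pi_{Q,\bh}.
\]
The same holds for $R$, with the same right side. So the odds of the missing cell are equal under $Q$ and $R$.
\end{proof}

\section{Why is the Threshold $2J\leq K$?}
\subsection{The Answer}

\begin{theorem}
\label{thm:main}
Each of the families $\QQ_J$ and $\QQall_J$ is identifiable if and only if $2J\leq K$.
\end{theorem}
\begin{proof}
Suppose $2J\leq K$, and let $Q,R\in\QQall_J$ have $\tilde{\bpi}_Q=\tilde{\bpi}_R$. Put
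\[
f(\bx)=\prod_{j=1}^J(x_j-\lambda_{Q,j,j})\,(x_{J+j}-\lambda_{R,j,J+j}).
\]
Within any class of either model the $2J$ factors are independent, as they involve different sources, and one of them has mean zero. Hence $E_Qf(\bx)=E_Rf(\bx)=0$. Sampling probabilities are positive, so $f(\bzero)\neq0$, and Lemma \ref{lem:zero} gives $\pi_{Q,0}=\pi_{R,0}$. Thus $\QQall_J$ and its subfamily $\QQ_J$ are identifiable.

Suppose $2J>K$. Toss $2J$ fair coins for an individual, and let $S$ be the number of heads. Each source independently picks one of the coins uniformly at random, and samples the individual if that coin shows heads. Given $S$, the $x_k$ are independent Bernoulli variables with mean $S/(2J)$. Conditioning on the events
\[
A=\{S\in\{2,4,\ldots,2J\}\}\qquad\text{and}\qquad B=\{S\in\{1,3,\ldots,2J-1\}\}
\]
therefore gives two models $Q$ and $R$ in $\QQ_J$, with one class for each value of $S$. Since $K<2J$, some coin is picked by no source. Turning over the first such coin changes the parity of $S$ and leaves $\bx$ unchanged, so $S$ is equally likely to be even or odd given $\bx$. As $S=0$ forces $\bx=\bzero$, every $\bh\in H^*$ satisfies
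\[
\Pr(A)\,\pi_{Q,\bh}=\Pr(\bx=\bh,\ S\text{ even})=\Pr(\bx=\bh,\ S\text{ odd})=\Pr(B)\,\pi_{R,\bh}.
\]
Normalizing over $H^*$ gives $\tilde{\bpi}_Q=\tilde{\bpi}_R$, and summing over $H^*$ gives $\Pr(A)(1-\pi_{Q,0})=\Pr(B)(1-\pi_{R,0})$. Because $A$ omits $S=0$, we have $\Pr(A)<1/2=\Pr(B)$, so $\pi_{Q,0}\neq\pi_{R,0}$. Thus neither family is identifiable.
\end{proof}

\subsection{The Implications of the Proof}
The proof of Theorem \ref{thm:main} is complete, and uses nothing from this subsection or the Appendix.

Ties among sampling probabilities have no effect on the threshold. This includes ties between a class of $Q$ and a different class of $R$, which the definition of $\QQ_J$ permits. The induction in Appendix 1 of \citet{AG20} divides by differences of sampling probabilities, so it needs a further argument when such ties occur. That approach also aims at more than Definition \ref{def:ident} requires, namely $Q=R$ within $\QQ_J$. In the Appendix we recover this conclusion from one more product.

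The counterexample does not depend on allowing a sampling probability equal to $1$. If a source that picks a head samples the individual only with probability $\beta\in(0,1)$, independently of everything else, the same argument applies with class probabilities $\beta S/(2J)$. This is exactly the example of \citet{AG20}, with $\alpha=\beta/(2J)$ in the notation used there.

Finally, \citet[Section 3.2]{ASW24} note that they have no explicit form for the map from $\tilde{\bpi}_Q$ to $\pi_{Q,0}$ when $2J\leq K$. The two halves of $f$, with $R=Q$, provide one through the standard Schur complement formula for completing a matrix. Arrange the numbers $\pi_{Q,\bh}/(1-\pi_{Q,0})$, $\bh\in H$, with rows indexed by $(h_1,\ldots,h_J)$ and columns by $(h_{J+1},\ldots,h_K)$, listing the zero patterns first:
\[
\begin{pmatrix}\theta&u^{\top}\\ v&M\end{pmatrix},\qquad\theta=\frac{\pi_{Q,0}}{1-\pi_{Q,0}}.
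\]
The entries of $u$, $v$ and $M$ are those of $\tilde{\bpi}_Q$.

\begin{proposition}
If $2J\leq K$ and $Q\in\QQall_J$, then $\theta=u^{\top}M^+v$, where $M^+$ is the Moore--Penrose inverse of $M$.
\end{proposition}
\begin{proof}
Within each class, $\prod_{j=1}^J(x_j-\lambda_{Q,j,j})$ has mean zero and is independent of $(x_{J+1},\ldots,x_K)$. Its values are therefore the coefficients of a vanishing combination of the rows, and the first coefficient is nonzero. So $\theta=a^{\top}v$ and $u^{\top}=a^{\top}M$ for some vector $a$. The same reasoning for the columns, using $\prod_{j=1}^J(x_{J+j}-\lambda_{Q,j,J+j})$, gives $v=Mb$ for some vector $b$. Hence $u^{\top}M^+v=a^{\top}MM^+Mb=a^{\top}Mb=a^{\top}v=\theta$.
\end{proof}

For $J=1$ and $K=2$ this is the Lincoln--Petersen relation $\theta=\tilde\pi_{Q,(0,1)}\tilde\pi_{Q,(1,0)}/\tilde\pi_{Q,(1,1)}$.

\appendix
\section*{Appendix}
Let $2J\leq K$, and let $Q,R\in\QQ_J$ have $\tilde{\bpi}_Q=\tilde{\bpi}_R$. We show that $Q=R$. By Theorem \ref{thm:main}, $\bx$ has the same distribution under both models. From here the conclusion is known \citep[Theorem 1]{TMM18}, and we give a direct argument.

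If $Q\neq R$, some point $q$ has $Q(\{q\})>R(\{q\})$. We assign to every other support point $p$ of $Q$ or $R$ its own source $k(p)$, with $p_{k(p)}\neq q_{k(p)}$. Start with the support points of $R$ other than $q$. In each coordinate at most one of them agrees with $q$, so at most one agrees with $q$ in more than $K/2$ coordinates. If there is such a point, serve it first, which is possible because it is not $q$. Each of the others differs from $q$ in at least $K/2\geq J$ coordinates, of which at most $J-1$ are already taken. The remaining support points of $Q$ differ from $q$ in every coordinate, so they may take any unused sources. At most $2J-1$ sources are needed in all.

Now let $g(\bx)=\prod_p(x_{k(p)}-p_{k(p)})$. Given $\lambda$, the mean of $g(\bx)$ is $g(\lambda)$, which is nonzero at $q$ and zero at every other support point. Hence
\[
Q(\{q\})\,g(q)=E_Qg(\bx)=E_Rg(\bx)=R(\{q\})\,g(q),
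\]
contradicting the choice of $q$.

\end{document}
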